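# Local rigidity of controlled Lagrangians for generic systems with at least two degrees of underactuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching conditions select feedbacks that turn an underactuated mechanical system into the Euler–Lagrange system of a Lagrangian from a prescribed family. We ask what is gained by admitting every solution of the Helmholtz conditions, with arbitrary smooth dependence on velocities and time. Suppose that $m$ coordinates are actuated, that $k\ge2$ are not, and that the kinetic energy satisfies an explicit nondegeneracy condition. For a generic potential we prove that, near a state of rest, every such Lagrangian is a constant multiple of the original one, plus a Lagrangian in the actuated variables, plus a total derivative. For a class of systems with symmetry, with $k\ge m+2$ and a generic invariant potential, we prove that the first matching condition of Bloch, Leonard and Marsden is necessary, with first integrals in place of constant gains. In both cases the closed-loop energy cannot have an extremum at an equilibrium where the Hessian of the potential is negative in some unactuated direction.

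**Keywords:** controlled Lagrangians, Helmholtz conditions, underactuated systems, generic rigidity

**Mathematics Subject Classification:** 49N45, 70H03, 70Q05, 93B52

## 1. Introduction

An equilibrium of an underactuated mechanical system can sometimes be stabilized by a feedback whose closed loop is again Lagrangian, so that the new energy is a Lyapunov function. In the method of controlled Lagrangians [5, 3], the new Lagrangian is sought in a family fixed in advance. The Helmholtz conditions decide whether a system has a Lagrangian of any form, and they have been applied to this problem in [4, 9, 8]. In particular, Farré Puiggalí and Bloch [8] enlarged the family of [5] slightly, and found new solutions for systems with one degree of underactuation.

This suggests removing the family altogether and asking for all feedbacks with a variational closed loop. We answer this question, near states of rest, for generic systems with at least two degrees of underactuation. We first recall the known solutions, then formulate the general problem and compare the answer with earlier work.

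### 1.1. Controlled Lagrangians: basic solutions and the condition M1

Let $Q\subset\mathbb R^n$ be a box, that is, a product of open intervals, with coordinates $q=(x^\alpha,\theta^a)$. Greek indices run from $1$ to $k$, the indices $a,b$ run over the remaining $m=n-k\ge1$ values, and $i,j,l$ run over all $n$ values. We write $v=\dot q$ and $e_i=\partial/\partial q^i$, and a comma denotes a derivative with respect to $q$. All functions are smooth.

Given a Riemannian metric $g$ with Christoffel symbols $\Gamma^i_{jl}$, consider
$$L=\tfrac12g_{ij}v^iv^j-V(q),\qquad E_\alpha(L)=0,\qquad E_a(L)=u_a,\tag{1}$$
where $E_i=\frac{d}{dt}\frac{\partial}{\partial v^i}-\frac{\partial}{\partial q^i}$. A feedback can always produce the equations of a regular Lagrangian of the form
$$\hat L=c^{-1}L+\ell(t,\theta,\dot\theta)+\frac{d}{dt}f(t,q),\qquad c\in\mathbb R\setminus\{0\}.\tag{2}$$
Extending the terminology of Auckly and Kapitanski [1], we call these Lagrangians **basic**.

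Symmetry gives further solutions. Suppose that $g$ and $V$ do not depend on $\theta$, and that two of the simplified matching conditions of [5] hold:

*Assumption SM2*: the $g_{ab}$ are constant.

*Assumption SM4*: $g_{\alpha a}=\phi_{a,\alpha}$ for some functions $\phi_a(x)$.

For a constant symmetric matrix $(\sigma^{ab})$, the first matching condition of [5] is
$$\tau^a_\alpha=-\sigma^{ab}g_{\alpha b}.\tag{M1}$$
Put $\vartheta^a=\theta^a-\sigma^{ab}\phi_b$. The corresponding controlled Lagrangian is $L_{\tau,\sigma}=L(x,\dot x,\dot\vartheta)+\frac12\sigma^{ab}\dot\phi_a\dot\phi_b$, and it satisfies
$$E_\alpha(L)=E_\alpha(L_{\tau,\sigma})-\tau^a_\alpha E_a(L_{\tau,\sigma}).\tag{3}$$
Indeed, the right-hand side is the $x^\alpha$-equation of $L_{\tau,\sigma}$ in the coordinates $(x,\vartheta)$, and $\theta$ enters $E_\alpha(L)$ only through the term $g_{\alpha a}\ddot\theta^a=g_{\alpha a}(\ddot\vartheta^a+\sigma^{ab}\ddot\phi_b)$.

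### 1.2. The inverse problem: matching Lagrangians

Let $\hat L(t,q,v)$ be regular, meaning that $\hat g_{ij}=\partial^2\hat L/\partial v^i\partial v^j$ has an inverse $\hat g^{ij}$. Write its equations as $\ddot q^i=F^i(t,q,v)$, and set
$$D=\frac{\partial}{\partial t}+v^i\frac{\partial}{\partial q^i}+F^i\frac{\partial}{\partial v^i},\qquad N^i_j=-\frac12\frac{\partial F^i}{\partial v^j}.$$
We will use two of the Helmholtz conditions [7] satisfied by $\hat g$:
$$\frac{\partial\hat g_{ij}}{\partial v^l}=\frac{\partial\hat g_{il}}{\partial v^j},\qquad D\hat g_{ij}=\hat g_{il}N^l_j+\hat g_{jl}N^l_i.\tag{4}$$

We call $\hat L$ a **matching Lagrangian** if its equations are the closed loop of (1) for some feedback $u(t,q,v)$. This means that
$$g_{\alpha i}\left(F^i+\Gamma^i_{jl}v^jv^l\right)+V_{,\alpha}=0.\tag{5}$$
Put $\lambda^i_l=\hat g^{ij}g_{jl}$ and $\lambda_\alpha=\lambda^i_\alpha e_i$. Since $E_i(\hat L)=\hat g_{ij}(\ddot q^j-F^j)$, condition (5) is equivalent to the identity
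$$E_\alpha(L)=\lambda^i_\alpha E_i(\hat L).\tag{6}$$
Basic Lagrangians have $\lambda_\alpha=ce_\alpha$.

### 1.3. The relationship with earlier work

When $\hat L$ is of mechanical type, $\lambda$ does not depend on $v$ and solves the linear equations of Auckly, Kapitanski and White [2]. In that setting, [1] derives the compatibility conditions, exhibits a system with two unactuated degrees of freedom that has only basic solutions, and gives a rank condition indicating when only basic solutions are useful. If $\lambda$ depends on $v$, the corresponding equations contain the unknown feedback, and this linear theory does not apply.

On the positive side, linear controllability suffices for stabilization by energy shaping for linear systems [12] and for analytic systems with $k=1$ [10]. Without controls, uniqueness of the Lagrangian in generic situations goes back to Henneaux [11].

Our results impose no form on $\hat L$ or on $u$. They hold near states of rest, for metrics satisfying Assumption ND below and for generic potentials. In Section 2 we prove that, for every $k\ge2$ and every $m$, all matching Lagrangians are basic. In Section 3 we treat invariant potentials under SM2 and SM4, with $k\ge m+2$ and $(g_{\alpha a})$ of rank $m$, and prove that (M1) is necessary, with first integrals as gains. Section 4 gives the consequences for stabilization, and Section 5 gives examples.

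The main computation is in Appendix A. A solution for a generic potential must persist, to first order, under every variation of the potential. We test this on rapidly varying exponentials, and show that the response would have a pole which the equations forbid. Differentiating with respect to generic coefficients and conjugating by exponentials are standard devices. The work lies in controlling the order of the response when the feedback is unknown.

## 2. Arbitrary number of controls with a generic potential

The hypothesis on the metric at a point $q$ is the following.

*Assumption ND*: there is a two-dimensional subspace $\Pi\subset\mathbb R^k$ such that the covector
$$\left(w_a\Gamma^a_{\alpha j}(q)\,y^\alpha\right)_{j=1,\dots,n}$$
is nonzero for all nonzero $y\in\Pi\otimes\mathbb C$ and $w\in\mathbb C^m$.

This condition is open in $q$ and in $\Pi$. For $m=1$ it says that the matrix $(\Gamma^n_{\alpha j})$ has rank at least two.

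For $k\ge2$ the condition is also generic. Take $\Pi=\operatorname{span}(e_1,e_2)$. By elimination theory, the arrays $\Gamma$ for which it fails form an algebraic set. This set is proper: for $1\le r\le m$, let $\Gamma^{k+r}_{ij}$ be $1$ if $i+j=r+2$ and $0$ otherwise. The covector above then lists the coefficients of the polynomial $(y^1z+y^2)\sum_r w_{k+r}z^r$. The Christoffel symbols at a point can be perturbed freely, so for a residual set of metrics ND holds on an open dense subset of $Q$.

We next make precise which potentials are generic. For $d=n$ or $d=k$, let $\mathcal V_d$ be the space of smooth functions of $q^1,\dots,q^d$. Let $\mathbb F_q\subset\mathbb R$ be the countable field generated by the Taylor coefficients of the $g_{ij}$ at $q$. We say that $V\in\mathcal V_d$ is **free at $q$** if its Taylor coefficients at $q$, in the variables $q^1,\dots,q^d$, are algebraically independent over $\mathbb F_q$. We say that $V$ is **generic** if it is free at a dense set of points.

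Freeness on a fixed countable dense set amounts to countably many open dense conditions. Hence, for each metric, generic potentials are residual in $\mathcal V_d$ with the compact-open $C^\infty$ topology. The same argument applies within the real entire functions, and within the smooth potentials having a prescribed Taylor series at one point.

**Theorem 2.1.** *Let $k\ge2$, let ND hold at $q_0$, and let $V\in\mathcal V_n$ be generic. Then every matching Lagrangian defined near $(t_0,q_0,0)$ is basic in a neighbourhood of that point.*

The main step is the next proposition, which is proved in Appendix A.

**Proposition 2.2.** *Let $d\in\{k,n\}$ with $d\ge m+2$, let ND hold at $q_0$, and let $V\in\mathcal V_d$ be generic. Let $\hat L$ be a matching Lagrangian near $z_0=(t_0,q_0,0)$. Then there are a box $U\ni z_0$ and smooth functions $c,\mu_\alpha$ on $U\cap\{v^d\ne0\}$ such that*
$$\lambda^i_\alpha=c\,\delta^i_\alpha+\mu_\alpha v^i\qquad\text{for } i\le d.\tag{7}$$

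The term $\mu_\alpha v^i$ is removed by the Helmholtz conditions. For a vector $X(t,q,v)$ write $(\nabla X)^i=DX^i+\Gamma^i_{jl}v^jX^l$.

**Lemma 2.3.** *Suppose that, on an open set, a matching Lagrangian satisfies*
$$\lambda_\alpha=ce_\alpha+\sum_{A=0}^s\mu^A_\alpha X_A,$$
*where $X_0=v$ and $\nabla X_A=0$ for $A\ge1$. Put $b_{A\alpha}=g(e_\alpha,X_A)$, and suppose that the covectors $b_0,\dots,b_s$ and $d_xV=(V_{,\alpha})$ on $\mathbb R^k$ are linearly independent. Then $\mu^0=0$, $Dc=0$, and $\mu^A=\kappa^{AB}b_B$, where $\kappa$ is symmetric, $\kappa^{0B}=0$ and $D\kappa=0$.*

*Proof.* The matrix $\nu_{\alpha\beta}=g(e_\alpha,\lambda_\beta)=g_{\alpha i}\hat g^{ij}g_{j\beta}$ is symmetric. Thus $\sum b_A\wedge\mu^A=0$, and Cartan's lemma gives $\mu^A=\kappa^{AB}b_B$ with $\kappa$ symmetric.

Differentiating (5) in $v^l$ gives $g_{\alpha i}N^i_l=g_{\alpha i}\Gamma^i_{lj}v^j$. Therefore $Dg_{\alpha l}-g_{\alpha i}N^i_l=g(\nabla e_\alpha,e_l)$. By (4) we have $D\hat g^{ij}=-N^i_l\hat g^{lj}-N^j_l\hat g^{il}$, and so
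$$D\nu_{\alpha\beta}=g(\nabla e_\alpha,\lambda_\beta)+g(\nabla e_\beta,\lambda_\alpha).\tag{8}$$
This is the velocity-dependent form of the $\lambda$-equations of [2, 1].

Equation (5) says that $g(e_\alpha,\nabla v)=-V_{,\alpha}$. Hence $g(\nabla e_\alpha,X_A)=Db_{A\alpha}+\delta^0_AV_{,\alpha}$. Substituting $\nu_{\alpha\beta}=cg_{\alpha\beta}+\kappa^{AB}b_{A\alpha}b_{B\beta}$ in (8), we get
$$(Dc)\,g_{\alpha\beta}+(D\kappa^{AB})\,b_{A\alpha}b_{B\beta}=V_{,\alpha}\mu^0_\beta+V_{,\beta}\mu^0_\alpha.$$
Choose $y\in\mathbb R^k$ with $b_A(y)=0$ for all $A$ and $d_xV(y)=1$. Then $\mu^0(y)=0$. Contracting twice with $y$ gives $Dc=0$, and contracting once then gives $\mu^0=0$. Independence of the $b_A$ gives $\kappa^{0B}=0$ and $D\kappa=0$. ∎

*Proof of Theorem 2.1.* Apply Proposition 2.2 with $d=n$. We have $d_xV\ne0$ wherever $V$ is free, and $v\mapsto b_0=(g_{\alpha i}v^i)$ maps onto $\mathbb R^k$. So $b_0$ and $d_xV$ are independent on an open dense set. Lemma 2.3 with $s=0$, followed by continuity, gives $\lambda_\alpha=ce_\alpha$ and $Dc=0$ on all of $U$, where $c=\lambda^1_1$.

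*(a) The function $c$ is a nonzero constant.* It does not vanish, because $(\lambda^i_l)$ is invertible. For $y\in\mathbb R^k$ we have $\hat g_{i\alpha}y^\alpha=c^{-1}g_{i\alpha}y^\alpha$. The first condition in (4) gives
$$d_v(c^{-1})\wedge g_{i\alpha}y^\alpha dv^i=0.$$
Two independent choices of $y$ force $d_vc=0$. Then $0=Dc=\partial_tc+c_{,i}v^i$ for an open set of velocities, so $c$ is constant.

*(b) Integration.* By (6), the function $K=\hat L-c^{-1}L$ satisfies $E_\alpha(K)=0$ identically. The coefficients of $\ddot q$ give $K=f_\alpha(t,q)\dot x^\alpha+K_1(t,q,\dot\theta)$. The coefficients of $\dot x$ then give $f_{\alpha,\beta}=f_{\beta,\alpha}$, so $f_\alpha=f_{,\alpha}$ for some $f(t,q)$. The function $\ell=K-df/dt$ does not depend on $\dot x$, and $\ell_{,\alpha}=-E_\alpha(\ell)=0$. This proves (2). ∎

## 3. Generic invariant potentials under assumptions SM2 and SM4

A potential that does not depend on $\theta$ is never generic in $\mathcal V_n$, and (3) shows that non-basic solutions can then exist. The following is a converse to (3).

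**Theorem 3.1.** *Let $k\ge m+2$. Suppose that $g$ does not depend on $\theta$, that SM2 and SM4 hold, and that $(g_{\alpha a})$ has rank $m$ on $Q$. Let ND hold at $q_0$, and let $V\in\mathcal V_k$ be generic. Then every matching Lagrangian defined near $(t_0,q_0,0)$ satisfies, in a neighbourhood of that point,*
$$E_\alpha(L)=c\left(E_\alpha(\hat L)-\tau^a_\alpha E_a(\hat L)\right),\qquad\tau^a_\alpha=-\sigma^{ab}g_{\alpha b},\tag{9}$$
*where $c\ne0$ is constant and $(\sigma^{ab})$ is a symmetric matrix of first integrals of the closed loop.*

*If $\hat L$ is a polynomial of degree two in the velocities, then $\sigma$ is constant. Whenever $\sigma$ is constant, we have locally*
$$\hat L=c^{-1}L_{\tau,\sigma}+\ell(t,\vartheta,\dot\vartheta)+\frac{d}{dt}f(t,q).\tag{10}$$

*Proof.* Proposition 2.2 with $d=k$ gives $\lambda_\alpha=ce_\alpha+\mu_\alpha v+\mu^a_\alpha e_a$ on $U\cap\{v^k\ne0\}$. The fields $e_a$ are parallel, because $2g_{il}\Gamma^l_{aj}=g_{ia,j}-g_{ja,i}=0$ by SM2 and SM4.

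Where $V$ is free, $d_xV$ is not in the span of the covectors $b_a=(g_{\alpha a})$. Since $k\ge m+2$, the covectors $b_0$, $b_a$ and $d_xV$ are independent on an open dense set. There Lemma 2.3 gives
$$\lambda_\alpha=ce_\alpha+\kappa^{ab}g_{\alpha b}e_a,\qquad\kappa^{ab}=\kappa^{ba},\qquad Dc=0,\qquad D\kappa^{ab}=0.$$
Here $c=\lambda^1_1$, and $\kappa$ is recovered from $(\lambda^a_\alpha)$ by a smooth one-sided inverse of $(g_{\alpha b})$. So these identities extend to $U$.

Step (a) in the proof of Theorem 2.1 applies with $y$ in the kernel of $(g_{\alpha a})$, which has dimension at least two. Thus $c$ is a nonzero constant, and (9) holds with $\sigma=\kappa/c$.

If $\hat g$ does not depend on $v$, then neither does $\sigma$, and $D\sigma=0$ makes it constant. For constant $\sigma$, equations (3) and (9) show that the $x$-equations of $\hat L-c^{-1}L_{\tau,\sigma}$ in the coordinates $(x,\vartheta)$ vanish identically. Step (b) gives (10). ∎

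**Remark 3.2.** Nonconstant matrices $\sigma$ do occur. Let $J_a=\partial L/\partial\dot\theta^a$, and let $K$ be a nonzero cubic form. Near $v=0$, the Lagrangian $L+K(J)$ satisfies (9) with $c=1$ and $\sigma=-K''(1+GK'')^{-1}$, where $G=(g_{ab})$ and $K''$ is the Hessian of $K$ at $J$.

## 4. Consequences for stabilization

Assumption ND may fail at the equilibrium of interest, so we only require it on a dense set.

**Proposition 4.1.** *Let $g$ and $V$ be as in Theorem 2.1 or Theorem 3.1, with ND holding on a dense subset of $Q$. Let $u(q,v)$ be a feedback with equilibrium $(q_e,0)$, whose closed loop has a regular Lagrangian $\hat L(t,q,v)$ near $(0,q_e,0)$.*

*(i) The linearized closed loop is not asymptotically stable, even if $\hat L$ depends on time.*

*(ii) If $\hat L$ does not depend on time and its energy has a local extremum at $(q_e,0)$, then $(V_{,\alpha\beta}(q_e))$ is positive semidefinite.*

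*Proof.* Let $S_q=\mathbb R^k$ in the first case and $S_q=\ker(g_{\alpha a})$ in the second. Put $c=\lambda^1_1$. At rest states where ND holds, the theorems give
$$\lambda^\beta_\alpha=c\,\delta^\beta_\alpha,\qquad\partial_tc=0,\qquad y^\alpha\lambda_\alpha=c\,y^\alpha e_\alpha\quad\text{for }y\in S_q.$$
By continuity these relations hold at $(t,q_e,0)$ for small $t$. Fix a nonzero $y\in S_{q_e}$. At these points $c$ is a nonzero constant and $\hat g(y,y)=g(y,y)/c$.

(i) Let $\omega_t=d(\partial\hat L/\partial v^i)\wedge dq^i$, with $t$ held fixed. The flow from time $0$ to time $t$ pulls $\omega_t$ back to $\omega_0$. If $A$ is the matrix of the linearization, then
$$\omega_0\left(e^{-tA}(0,y),\,e^{-tA}(y,0)\right)=\omega_t\big((0,y),(y,0)\big)=g(y,y)/c$$
for small $t$. The left-hand side is analytic in $t$, so it equals this nonzero constant for all $t$. If $A$ were Hurwitz, it would tend to zero as $t\to-\infty$.

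(ii) Changing the sign of $\hat L$ if necessary, assume that the extremum is a minimum. Put $\hat V(q)=-\hat L(q,0)$. The energy is $\hat V+\frac12\hat g_{ij}(q,0)v^iv^j+O(|v|^3)$. Thus at $q_e$ we have $d\hat V=0$, $\hat V''\ge0$ and $\hat g>0$, and hence $c>0$.

Setting $v=0$ and $\ddot q=0$ in (6) gives $V_{,\alpha}=\lambda^i_\alpha\hat V_{,i}$. Differentiating along $\lambda_\beta$ at $q_e$, we obtain
$$\hat V''(\lambda_\alpha,\lambda_\beta)=\lambda^i_\beta V_{,\alpha i}=c\,V_{,\alpha\beta}.$$
The last equality uses $\lambda^a_\beta=0$ in the first case and $V_{,a}=0$ in the second. ∎

Conversely, suppose that $V_{,\alpha}(q_e)=0$ and that $(V_{,\alpha\beta}(q_e))$ is positive definite. Then the spring $u_a=V_{,a}(q_e)-C(\theta^a-\theta^a_e)$, with $C$ large, gives the energy a strict minimum. So for the systems of Proposition 4.1, at an equilibrium with $\det(V_{,\alpha\beta})\ne0$, some matching Lagrangian has a definite energy exactly when a spring on the actuated coordinates provides one.

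## 5. Examples

### 5.1. A chain of inverted pendulums on a cart

Consider $k$ massless links of lengths $l_\alpha$, with point masses $m_\alpha$ at their ends, mounted on a driven cart with position $s$. Let $x^\alpha\in(-\pi/2,\pi/2)$ be the angles from the upward vertical. Put $M_\alpha=\sum_{\beta\ge\alpha}m_\beta$, and let $\gamma>M_1$ be the total mass. With no summation,
$$g_{\alpha\beta}=M_{\max(\alpha,\beta)}l_\alpha l_\beta\cos(x^\alpha-x^\beta),\qquad g_{\alpha s}=M_\alpha l_\alpha\cos x^\alpha,\qquad g_{ss}=\gamma.$$
Assumptions SM2 and SM4 hold, and $(g_{\alpha s})$ has rank one.

The metric extends analytically to all angles. When every $x^\alpha=\pi/2$, we have $g_{\alpha s}=0$ and $\Gamma^s_{\alpha\beta}=-\gamma^{-1}M_\alpha l_\alpha\delta_{\alpha\beta}$, which has rank $k$. By analyticity, ND holds on an open dense subset of $Q$ when $k\ge2$. Thus Theorem 2.1 applies to this metric for $k\ge2$, and Theorem 3.1 applies for $k\ge3$.

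At the upright position, the gravitational potential has a negative definite Hessian in $x$. Proposition 4.1 therefore has the following consequence for $k\ge2$. There are arbitrarily small smooth perturbations of the potential, leaving the linearization unchanged, after which no time-independent matching Lagrangian has an energy extremum at the upright state with $s=0$. For $k\ge3$ the perturbation can be taken independent of $s$. The gravitational potential itself is not generic, and we make no claim about it.

### 5.2. A single pendulum on a cart

For $k=1$ both conclusions fail. The kinetic part of $L_{\tau,\sigma}$, with a small $\sigma^{ss}\ne0$, is regular and has $\lambda_1=\partial_x+\sigma^{ss}g_{xs}\partial_s$. For any $V(x,s)$, the transport equation $\lambda^i_1\hat V_{,i}=V_{,x}$ has a solution. Using it as the new potential gives a matching Lagrangian that is not basic.

For invariant potentials there is also the solution $\tau=C\sqrt{\det g}$ of [8]. Its component $\lambda^1_1$ is a nonzero constant multiple of $1-C\gamma g_{xs}/\sqrt{\det g}$. This is not constant when $C\ne0$, so (9) fails.

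### 5.3. A constant metric

Assumption ND cannot be omitted from Theorem 2.1. Let $k=m\ge2$, and let $g$ be the Euclidean metric, so that all Christoffel symbols vanish. Near a point where $V\in\mathcal V_n$ is free, the functions $x^\alpha$ and $y_\alpha=V_{,\alpha}$ are coordinates. The Lagrangian
$$\hat L=\tfrac12|\dot x|^2+\tfrac12|\dot y|^2-x^\alpha y_\alpha$$
has $x$-equations $\ddot x^\alpha+y_\alpha=0$, so it is matching. It is not basic, because $\lambda_\alpha(y_\beta)=0$ while $e_\alpha(y_\beta)=V_{,\alpha\beta}\ne0$.

## 6. Conclusions and future directions

For generic systems with at least two degrees of underactuation, the Helmholtz conditions admit only the basic feedbacks near states of rest. In the symmetric class of Section 3, they force the matching condition (M1), with first integrals as gains.

Several questions remain open: Lagrangians defined only away from $v=0$, invariant potentials with $2\le k\le m+1$, and an explicit test for a given potential, such as gravity in Section 5.1. Our results concern variational closed loops only. They do not restrict methods that add non-variational gyroscopic forces, as in [6].

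## Appendix A. Proof of Proposition 2.2

Use the Legendre transformation $p_i=\partial\hat L/\partial v^i$ to take $(t,q,p)$ as coordinates near $z_0$. Let $H$ be the Hamiltonian. Then $D=\partial_t+\{\cdot,H\}$ and $v^i=Dq^i=\partial H/\partial p_i$. The vector fields
$$\Lambda_l=g_{li}\frac{\partial}{\partial p_i}$$
commute with each other and satisfy $\Lambda_lv^i=\lambda^i_l$.

Introduce constant parameters $\xi_1,\dots,\xi_d$, put $\xi_i=0$ for $i>d$, and define
$$\rho=\xi_iv^i,\qquad\eta_\alpha=\Lambda_\alpha\rho=\xi_i\lambda^i_\alpha,\qquad Y_\alpha=\Gamma^l_{\alpha j}v^j\Lambda_l,$$
$$Z_{\alpha\beta}=\eta_\alpha Y_\beta-\eta_\beta Y_\alpha+\rho\left(\Gamma^l_{\alpha j}\lambda^j_\beta-\Gamma^l_{\beta j}\lambda^j_\alpha\right)\Lambda_l.$$
The matrix $(\lambda^i_\alpha)$ has rank $k$. Hence at every point the linear forms $\eta_\alpha$ in $\xi$ satisfy
$$\dim\operatorname{span}(\eta_1,\dots,\eta_k)\ge k-(n-d)=d-m\ge2.\tag{11}$$

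### A.1. A bracket condition

**Lemma A.1.** *Among the $\Lambda_\alpha$, the $Z_{\alpha\beta}$ and their iterated brackets, there are $n$ fields whose determinant in the frame $\Lambda_1,\dots,\Lambda_n$ is a nonzero polynomial in $\xi$ at every point of a box $U\ni z_0$.*

*Proof.* It suffices to find one $\xi\in\mathbb C^d$ for which these fields span at $z_0$. This assertion is invariant under constant linear changes of the coordinates $x^\alpha$. The planes allowed in ND form a nonempty open set. By (11), the planes on which $y\mapsto y^\alpha\eta_\alpha(z_0)$ is injective are dense. So we may assume that $\Pi=\operatorname{span}(e_1,e_2)$ and that $\eta_1,\eta_2$ are independent at $z_0$.

Write $Z_{12}=M^l_jv^j\Lambda_l$, where
$$M^l_j=\eta_1\Gamma^l_{2j}-\eta_2\Gamma^l_{1j}+\chi^l\xi_j,\qquad\chi^l=\Gamma^l_{1j}\lambda^j_2-\Gamma^l_{2j}\lambda^j_1.$$
From now on all coefficients are evaluated at $z_0$. Since $v=0$ there, a field $X=X^i\Lambda_i$ has $[X,Z_{12}]=M^l_j\lambda^j_iX^i\Lambda_l$ at $z_0$. The iterated brackets therefore include fields with components $(M\lambda)^re_\alpha$, for all $r\ge0$.

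If these vectors do not span $\mathbb C^n$, their annihilator contains a left eigenvector of $M\lambda$. That is, there are $\zeta\in\mathbb C$ and $w\ne0$, with $w_\alpha=0$ for all $\alpha$, such that
$$w_aM^a_j\lambda^j_i=\zeta w_i,\qquad i=1,\dots,n.\tag{12}$$
Let $\mathcal C\subset\mathbb C^{d+1}$ be the set of $(\xi,\zeta)$ for which such a $w$ exists. It is an algebraic cone, defined by the maximal minors of a matrix of linear forms. We claim that
$$\dim\left(\mathcal C\cap\{\zeta=0\}\right)\le d-2.$$
This implies $\dim\mathcal C\le d-1$. Then some $\xi$ lies outside the projection of $\mathcal C$, and the lemma follows.

For $\zeta=0$, equation (12) reads $w_aM^a_j=0$. The points with $\eta_1=\eta_2=0$ lie in a subspace of dimension $d-2$. At any other point ND forces $w_a\chi^a\ne0$, and we normalize so that $w_a\chi^a=1$. Then
$$\xi_j=w_a\left(\eta_2\Gamma^a_{1j}-\eta_1\Gamma^a_{2j}\right),\qquad j=1,\dots,n.\tag{13}$$
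Thus $\xi$ is a polynomial function of a point $(\eta_1,\eta_2,w)$ of the affine space $\mathbb C^2\times\{w_a\chi^a=1\}$, which has dimension $m+1$.

Put $s_{\alpha\beta}=w_a\Gamma^a_{\alpha j}\lambda^j_\beta$. Contracting (13) with $\lambda^j_\beta$ gives the constraints
$$\eta_\beta=\eta_2s_{1\beta}-\eta_1s_{2\beta},\qquad\beta=1,2.$$
If these held on the whole affine space, we would have $s_{12}=1$ and $s_{21}=-1$. This contradicts $s_{12}-s_{21}=w_a\chi^a=1$. So the points $\xi$ in question lie in an algebraic set of dimension at most $m\le d-2$. ∎

### A.2. Varying the potential

Fix a point $z_1\in U$ with $v^d\ne0$, lying over a point $q_1$ at which $V$ is free. Such points are dense in $U$. Centre the coordinates $(t,q,p)$ at $z_1$, and replace all functions by their Taylor series in $\mathcal O=\mathbb R[[t,q,p]]$. Products of operators denote composition.

**Lemma A.2.** *There are fields $Y'_\alpha\in\sum_l\mathcal O\Lambda_l$ such that the operators*
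$$P_\alpha=D^2\Lambda_\alpha-2DY_\alpha+Y'_\alpha$$
*have the following property. For every real polynomial $W(q^1,\dots,q^d)$ there is $B\in\mathcal O$ with $P_\alpha B=W_{,\alpha}$ for all $\alpha$.*

*Proof.* In characteristic zero, a derivation can be prescribed arbitrarily on an algebraically independent set, and then extended to any larger field. So there is a derivation $\delta$ of the field $\mathbb R$, vanishing on $\mathbb F_{q_1}$, which sends each Taylor coefficient of $V$ to the corresponding coefficient of $-W$. Let $\delta$ act on $\mathcal O$ coefficientwise. It commutes with partial derivatives, and
$$\delta g_{ij}=0,\qquad\delta V=-W,\qquad[\delta,D]=\{\cdot,\delta H\}.$$

Solve $DB=\delta H$ in $\mathcal O$ by recursion on the powers of $t$. Since $D$ is a derivation of the Poisson bracket, $[\{\cdot,B\},D]=-\{\cdot,DB\}$. Therefore the derivation $\delta'=\delta+\{\cdot,B\}$ commutes with $D$.

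Apply $\delta'$ to (5), in which $v^i=Dq^i$ and $F^i=D^2q^i$. With $B^i=\delta'q^i=\partial B/\partial p_i$, we get
$$g_{\alpha i}D^2B^i+2g_{\alpha l}\Gamma^l_{ij}v^jDB^i+r_{\alpha i}B^i=W_{,\alpha},$$
where the $r_{\alpha i}\in\mathcal O$ do not depend on $W$. Move the factors $D$ to the left, using $D(g_{\alpha i})=(g_{\alpha l}\Gamma^l_{ij}+g_{il}\Gamma^l_{\alpha j})v^j$. The left-hand side takes the stated form $P_\alpha B$. ∎

### A.3. Exponential variations

Let $\mathcal K_0$ be the fraction field of $\mathcal O$, and let $\mathcal K=\mathcal K_0(\xi_1,\dots,\xi_d)$. Let $\mathcal A$ be the ring of differential operators in $(t,q,p)$ with coefficients in $\mathcal K$, and let $h$ be a central indeterminate. The ring $\mathcal A[h]$ is left Noetherian, because its graded ring for the order filtration is a polynomial ring over a field.

Write $R\mapsto R^h$ for the automorphism of $\mathcal A[h^{\pm1}]$ that replaces $\partial/\partial q^i$ by $\partial/\partial q^i+\xi_i/h$. Formally, it is conjugation by $e^{\xi\cdot q/h}$. Let $I\subset\mathcal A[h^{\pm1}]$ be the left ideal generated by the $P^h_\alpha$.

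**Lemma A.3.** *There is a homomorphism of left $\mathcal A[h^{\pm1}]$-modules $\Psi:I\to\mathcal K[h^{\pm1}]$ with $\Psi(P^h_\alpha)=\xi_\alpha/h$.*

*Proof.* We must show that $\sum R^\alpha P_\alpha=0$ implies that $\sum(R^\alpha)^h(\xi_\alpha/h)=0$, where the operators are applied to the functions $\xi_\alpha/h$. Clear denominators on the left and separate the monomials in $\xi$ and $h$. This reduces the question to operators $R^\alpha$ with coefficients in $\mathcal O$.

By Lemma A.2, the operator $R=\sum R^\alpha\,\partial/\partial x^\alpha$ then annihilates all polynomials in $q^1,\dots,q^d$. So, when $R$ is written with its coefficients on the left, every term contains a derivative in $t$, in some $p_i$, or in some $q^i$ with $i>d$. These derivatives are unchanged by the automorphism. Hence $R^h(1)=0$, which is the required identity. ∎

**Lemma A.4.** *The linear form $\rho$ divides $\eta_\alpha\xi_\beta-\eta_\beta\xi_\alpha$ in $\mathcal K_0[\xi]$, for all $\alpha,\beta$.*

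*Proof.* Put $I_0=I\cap\mathcal A[h]$. We write $O(h^r)$ for an element of $h^r\mathcal A[h]$ or of $h^r\mathcal K[h]$.

*Step 1: two families of elements of $I_0$.* Let $T=hD^h=\rho+hD$, and write $T^2=\rho^2+hT_1+O(h^2)$. Then
$$h^2P^h_\alpha=T^2\Lambda_\alpha-2hTY_\alpha+h^2Y'_\alpha.$$
Multiply on the left by $\rho^{-2}-h\rho^{-2}T_1\rho^{-2}$, which is a left inverse of $T^2$ modulo $h^2$. We obtain $A_\alpha\in I_0$ with
$$A_\alpha=\Lambda_\alpha-2h\rho^{-1}Y_\alpha+O(h^2),\qquad\Psi(A_\alpha)=h\,\xi_\alpha\rho^{-2}+O(h^2).\tag{14}$$
Since $[\Lambda_\alpha,\Lambda_\beta]=0$, the operator $C_{\alpha\beta}=\frac{\rho^2}{2h}[A_\alpha,A_\beta]$ also lies in $I_0$. We have
$$[\Lambda_\alpha,\rho^{-1}Y_\beta]=-\eta_\alpha\rho^{-2}Y_\beta+\rho^{-1}\Gamma^l_{\beta j}\lambda^j_\alpha\Lambda_l$$
and $\Psi([A_\alpha,A_\beta])=A_\alpha\Psi(A_\beta)-A_\beta\Psi(A_\alpha)$. These give
$$C_{\alpha\beta}=Z_{\alpha\beta}+O(h),\qquad\Psi(C_{\alpha\beta})=-\frac{\eta_\alpha\xi_\beta-\eta_\beta\xi_\alpha}{\rho}+O(h).\tag{15}$$

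*Step 2: the ideal of leading terms.* Let $\bar I=\{R|_{h=0}:R\in I_0\}$, which is a left ideal of $\mathcal A$. The form of the $P^h_\alpha$ shows that $\bar I\subset\sum_l\mathcal A\Lambda_l$. By Step 1, $\bar I$ contains the $\Lambda_\alpha$ and the $Z_{\alpha\beta}$. The left ideal generated by these fields contains their iterated brackets, so by Lemma A.1 it contains every $\Lambda_l$. Hence
$$\bar I=\sum_l\mathcal A\Lambda_l=\sum_\alpha\mathcal A\Lambda_\alpha+\sum_{\alpha,\beta}\mathcal AZ_{\alpha\beta}.\tag{16}$$

*Step 3: $\Psi(I_0)$ contains no negative powers of $h$.* The left ideal $I_0$ of $\mathcal A[h]$ is finitely generated. So there is a least $r\ge0$ with $h^r\Psi(I_0)\subset\mathcal K[h]$. Define
$$\bar\Psi\left(R|_{h=0}\right)=\left(h^r\Psi(R)\right)\big|_{h=0},\qquad R\in I_0.$$
If $R|_{h=0}=0$, then $R/h\in I_0$, and the right-hand side vanishes. Thus $\bar\Psi:\bar I\to\mathcal K$ is a well-defined homomorphism of left $\mathcal A$-modules.

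Suppose that $r>0$. Then $\bar\Psi\ne0$, by the minimality of $r$. But (14) and (15) show that $\bar\Psi$ vanishes on the generators $\Lambda_\alpha$ and $Z_{\alpha\beta}$ of $\bar I$. This is a contradiction, so $r=0$.

*Step 4: the pole at $\rho=0$.* By (16) we may define $\psi_l=\bar\Psi(\Lambda_l)\in\mathcal K$ for $l=1,\dots,n$. Equation (14) gives $\psi_\alpha=0$. Applying $\bar\Psi$ to $\Lambda_\alpha\Lambda_l=\Lambda_l\Lambda_\alpha$ then gives
$$\Lambda_\alpha(\psi_l)=0\qquad\text{for all }\alpha\text{ and }l.\tag{17}$$

We claim that no $\psi_l$ has a pole along $\rho=0$. By (11), some $\eta_\gamma$ is not divisible by $\rho$. The derivation $\Lambda_\gamma$ preserves the local ring $\mathcal K_0[\xi]_{(\rho)}$. If $\psi_l=\rho^{-s}f$, with $s\ge1$ and $f$ a unit of this ring, then
$$\Lambda_\gamma(\psi_l)=\rho^{-s-1}\left(-s\eta_\gamma f+\rho\,\Lambda_\gamma(f)\right)\ne0.$$
This contradicts (17) and proves the claim.

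Finally, $Z_{\alpha\beta}=Z^l_{\alpha\beta}\Lambda_l$ with coefficients polynomial in $\xi$. By (15),
$$Z^l_{\alpha\beta}\psi_l=-\frac{\eta_\alpha\xi_\beta-\eta_\beta\xi_\alpha}{\rho}.$$
The left-hand side has no pole along $\rho=0$, and the lemma follows. ∎

### A.4. End of the proof

Since $v^d(z_1)\ne0$, the series $v^d$ is a unit of $\mathcal O$. Substitute $\xi_d=-\sum_{i<d}\xi_iv^i/v^d$ in Lemma A.4 and evaluate at $z_1$. This gives
$$\eta_\alpha\xi_\beta=\eta_\beta\xi_\alpha\qquad\text{on the hyperplane }\{\xi\in\mathbb R^d:\rho(z_1)=0\}.$$
As $d\ge3$, the forms $\xi_1$ and $\xi_2$ are independent on this hyperplane. So $\xi_1$ divides $\eta_1$ there, say $\eta_1=c\,\xi_1$, and then $\eta_\alpha=c\,\xi_\alpha$ there for every $\alpha$. Therefore $\eta_\alpha=c\,\xi_\alpha+\mu_\alpha\rho$ on $\mathbb R^d$, which is (7) at $z_1$.

The coefficients are necessarily
$$c=\lambda^1_1-\frac{\lambda^d_1v^1}{v^d},\qquad\mu_\alpha=\frac{\lambda^d_\alpha-c\,\delta^d_\alpha}{v^d}.$$
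These formulas define smooth functions on $U\cap\{v^d\ne0\}$. The points $z_1$ are dense in this set, so (7) holds throughout it. ∎
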